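\documentclass[peerreview,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\WEP}{\mathrm{WEP}}

\begin{document}

\title{The Low-Rate Noise Threshold of Repeat-Accumulate Codes Decoded via Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear-programming decoding of repeat-accumulate (RA) codes over memoryless, binary-input, output-symmetric (MBIOS) channels whose log-likelihood ratio has an exponential moment. To each such channel we attach a constant $\kappa$, the cost per vertex of a random matching problem on a line. If $\kappa<0$, decoding fails with probability tending to one for all repetition degrees and all interleavers. If $\kappa>0$ and the degrees are bounded and large enough, a deterministic interleaver makes the word error probability decay faster than every inverse polynomial. On the binary symmetric channel, the best threshold of RA($q$) codes is consequently $p_\infty-O(q^{-1/2})$, where $0.205\le p_\infty\le0.243$. We also give explicit achievable noise levels for every $q\ge3$. For $q=4$ we obtain $0.072$, where the bound of Goldenberg and Burshtein gives $2\cdot10^{-5}$.
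\end{abstract}

\section{Introduction}

Repeat-accumulate (RA) codes \cite{DJM} are among the simplest turbo-like codes. Even so, under maximum-likelihood (ML) decoding they approach the Shannon limit of the additive white Gaussian noise (AWGN) channel as the repetition degree $q$ grows \cite{JM}. They were also the first codes analyzed under linear-programming (LP) decoding, which runs in polynomial time and certifies every codeword it outputs as an ML codeword.

Feldman and Karger \cite{FK,Fel} proved an inverse-polynomial bound on the word error probability (WEP) of RA($2$) codes under LP decoding, and Halabi and Even \cite{HE} sharpened it. Goldenberg and Burshtein \cite{GB} extended the bound to every even $q$. On the binary symmetric channel (BSC), with block length $n$ and an interleaver built in time $O(n^{q+2})$, they obtained
\begin{equation}\label{eq:GB}
\WEP=O(n^{-\epsilon}\log n)\qquad\text{if}\qquad p<q^{-4-4\epsilon}(4q-2)^{-2},
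\end{equation}
with analogous results for other MBIOS channels. Even and Halabi \cite{EH} rederived such bounds from local optimality, and posed their improvement for $q\ge3$ as an open question.

The noise level in \eqref{eq:GB} falls like $q^{-6}$. As noted in \cite{GB}, one would expect a lower rate to help instead. We show that it does help, but only up to a limit, and we identify that limit. On the BSC there is a number $p_\infty\in[0.205,0.243]$ above which LP decoding fails on all long RA codes. For fixed $q\ge3$ and $p\le p_\infty-C/\sqrt q$, where $C$ is an absolute constant, we construct RA($q$) codes whose WEP is $O(n^{-\epsilon})$ for every $\epsilon$. The same dichotomy holds on every MBIOS channel whose log-likelihood ratio has an exponential moment, according to the sign of one constant. For small $q$ we give explicit noise levels which increase with $q$. The positive results cover odd degrees and irregular codes, provided the degrees are bounded and at least three. The interleaver is built in time $O(n^2\log n)$ and does not depend on the channel.

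The main new ingredient is a system of \emph{prices}, computed from the noise on the accumulator alone and then averaged over the copies of each information bit. Several ideas are borrowed. Reducing decoding failure to the costs of paths comes from \cite{FK,GB}. Dual variables for LP decoding appear in \cite{FKW,FMSSW}. Equal sharing among the branches of a variable node is used for LDPC codes by Koetter and Vontobel \cite{KV} and by Arora, Daskalakis and Steurer \cite{ADS}; the latter also sample from a pseudocodeword and bound a Laplace transform. Our converse follows Vontobel and Koetter \cite{VK}, who built pseudocodewords from the noise to bound LDPC thresholds independently of the variable degree.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:bound} proves the error bound, and Section~\ref{sec:limit} shows that its noise condition becomes tight as $q$ grows. Numerical values and limitations are discussed in Section~\ref{sec:disc}, and Section~\ref{sec:sum} summarizes.

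\section{Preliminaries}\label{sec:pre}

An RA encoder repeats information bit $t\in\{1,\dots,k\}$ exactly $q_t$ times. The interleaver places the copies at a set of positions $X_t$, and these sets partition $\{1,\dots,n\}$. We write $X(a)$ for the set that contains $a$. Code bit $x_i$ is the mod-$2$ sum of the first $i$ interleaved bits. The code is RA($q$) if every $q_t$ equals $q$. As in the linear program of \cite{GB}, the accumulator ends in state zero, so $x_n=0$. This is automatic for even degrees and otherwise costs one information bit.

Let $\gamma_i$ be the log-likelihood ratio (LLR) of bit $i$, possibly multiplied by a positive constant, and put $c_i=\gamma_i(1-2x_i)$. On an MBIOS channel the \emph{costs} $c_i$ are i.i.d., and their law does not depend on the codeword. We extend them to an i.i.d.\ sequence indexed by $\mathbb Z$. Unless stated otherwise we assume that, for some positive $\mu,s_0,M$,
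\begin{equation}\label{eq:A}
\E c_0\ge\mu,\qquad \E e^{s_0|c_0|}\le M .
\end{equation}

\begin{example}
On the BSC with $p<1/2$ we take $c_i=-1$ with probability $p$ and $c_i=1$ otherwise. On the AWGN channel we take $c_i\sim\mathcal N(1,\sigma^2)$. Both satisfy \eqref{eq:A}.
\end{example}

Regard $c_i$ as the cost of the edge $(i,i+1)$ of a line. For $a\le b$ let $c(a,b)=c(b,a)=c_a+\dots+c_{b-1}$, so that $c(a,a)=0$. Put $\eta=\mu/4$ and
\begin{equation}\label{eq:D}
D_a=\sup_{b\in\mathbb Z}\bigl(\eta|a-b|-c(a,b)\bigr)\ge0 .
\end{equation}
By \eqref{eq:A} and Taylor's theorem, $\E e^{-\alpha c_0}\le e^{-2\alpha\eta}$ for some $\alpha\in(0,s_0]$ that depends only on $\mu,s_0,M$. Bounding the supremum by a sum gives
\begin{equation}\label{eq:Dtail}
\E e^{\alpha D_0}\le\sum_{b\in\mathbb Z}e^{-\alpha\eta|b|}<\infty .
\end{equation}

\subsection{The Linear Program and Its Error Events}

The RALP decoder \cite{Fel} finds a minimum-cost unit flow through the two-state trellis of the accumulator, from state zero to state zero. An edge of layer $i$ costs $\gamma_i$ if its output is $1$, and nothing otherwise. The flow must be \emph{agreeable}: for each $t$, the flow on the input-$1$ edges of layer $i$ is the same for all $i\in X_t$. An integral optimum is returned as a codeword, and a fractional one is an error.

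We use a weighted form of the hyperpromenades of \cite{Fel,GB}. A \emph{hyperpromenade} is a family of weights $w_{ab}=w_{ba}\ge0$ on pairs of distinct positions, not all zero, whose \emph{loads} $u_a=\sum_{b\ne a}w_{ab}$ are constant on each $X_t$. Its cost is $c[w]=\sum_{a<b}w_{ab}c(a,b)$. The next result is \cite[Theorem 6.13]{Fel}. We include a proof that covers arbitrary degrees.

\begin{theorem}\label{thm:fel}
If every hyperpromenade has positive cost, the RALP decoder returns the transmitted codeword. If some hyperpromenade has negative cost, it does not.
\end{theorem}

\begin{IEEEproof}
A unit flow is a mixture of trellis paths. The code bits of a path differ from the transmitted ones on maximal runs $a,\dots,b-1$. Each run adds $c(a,b)$ to the cost, and the inputs differ exactly at the ends $a,b$ of the runs. Let $w_{ab}$ be the weight of the paths that have this run. The flow exceeds the transmitted path in cost by $c[w]$. Its input-$1$ flow at layer $a$ is $u_a$ or $1-u_a$, according to the transmitted information bit. So every agreeable flow other than the transmitted path gives a hyperpromenade, which proves the first claim.

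Conversely, scale a hyperpromenade to total weight one, and give weight $w_{ab}$ to the path whose only run is $a,\dots,b-1$. This flow is agreeable and has excess cost $c[w]$.
\end{IEEEproof}

\section{An Error Bound for RA Codes with Degrees at Least Three}\label{sec:bound}

We first choose the interleaver. We then represent every hyperpromenade by a random route, and bound the costs of all such routes at once.

Given an integer $W$, let $\Theta$ be the following graph with edge lengths. It contains the line $1,\dots,n$, whose edges have length $1$. For each $t$ it also contains a \emph{hub}, joined to each vertex of $X_t$ by a \emph{spoke} of length $W$.

\begin{theorem}\label{thm:int}
Let $g,W\ge1$ and $Q\ge3$ be integers with $n\ge2(3gWQ)^{g+1}$. For any degrees $q_t\le Q$ with sum $n$, one can construct in time $O(n^2\log n)$ an interleaver for which every cycle of $\Theta$ is longer than $gW$.
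\end{theorem}

The proof is in Appendix~\ref{app:int}. For fixed $Q$ we use the parameters
\begin{equation}\label{eq:par}
T=\bigl\lfloor e^{\sqrt{\ln n}/14}\bigr\rfloor,\quad W=T^3,\quad h=\lceil\log_2(360QT^7)\rceil,\quad g=6h+4 .
\end{equation}
Then $(g+1)\ln(3gWQ)=(126/\ln2+o(1))(\ln T)^2$. Since $126/\ln2<182<14^2$, Theorem~\ref{thm:int} applies for large $n$. Call the resulting interleaver $\pi_H$.

\begin{definition}\label{def:dec}
Let $q\ge3$. A channel is \emph{$q$-decodable} if for every $Q\ge q$ there is an $n_0$ such that every RA code with length $n\ge n_0$, degrees in $[q,Q]$ and interleaver $\pi_H$ satisfies, under RALP decoding,
\begin{equation}\label{eq:wep}
\WEP\le\exp\bigl(-e^{\sqrt{\ln n}/15}\bigr).
\end{equation}
\end{definition}

The right side of \eqref{eq:wep} is $o(n^{-\epsilon})$ for every $\epsilon$. For the rest of this section the degrees lie in $[q,Q]$, $q\ge3$, and the interleaver is $\pi_H$.

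{\bf Routes.} A \emph{route} of order $j\ge0$ is a sequence of positions $(a_1,b_1,a_2,\dots,b_j,a_{j+1})$ with $b_i\ne a_i$ and $a_{i+1}\in X(b_i)\setminus\{b_i\}$. It traces a walk in $\Theta$ that follows the line from $a_i$ to $b_i$ and then passes through a hub to $a_{i+1}$. This walk never backtracks, and it determines the route. The route is \emph{short} if $|a_i-b_i|\le W$ for all $i$. In that case the walk has length at most $3Wj$. In this section, the distance between positions $a$ and $b$ means $|a-b|$.

\begin{lemma}\label{lem:tree}
Two different short routes of order at most $h$ with the same start have ends more than $4W$ apart.
\end{lemma}

\begin{IEEEproof}
Suppose the ends $y,y'$ satisfy $|y-y'|\le4W$. One route, say the first, has positive order, so its walk reaches $y$ by a spoke. Prolong that walk along the line to $y'$. We now have two non-backtracking walks with the same endpoints and total length at most $6hW+4W=gW$. Their edges form a forest, so the walks coincide. The second walk is empty or ends with a spoke. Hence $y=y'$ and the routes are equal, a contradiction.
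\end{IEEEproof}

A hyperpromenade $w$ defines a random route of order $T$, as follows.
\begin{enumerate}
\item Choose $a_1$ with probability proportional to its load.
\item Given $a_j$, choose $b_j=b$ with probability $w_{a_jb}/u_{a_j}$.
\item Choose $a_{j+1}$ uniformly from $X(b_j)\setminus\{b_j\}$.
\end{enumerate}
We write $\Pr_w$ and $\E_w$ for this experiment, in which the costs are held fixed. Step 2 preserves the law of $a_1$ because $w$ is symmetric. Step 3 preserves it because the loads are constant on each $X_t$. So all $a_j$ and $b_j$ have the same law, and
\begin{equation}\label{eq:stat}
\E_w\,c(a_j,b_j)=2c[w]\Big/\sum_au_a .
\end{equation}

The \emph{anchors} of a route are $a_1$, which forms generation $0$, and the vertices of $X(b_j)\setminus\{b_j\}$, which form generation $j$. A short route is \emph{spread} if its anchors, listed with multiplicity, are pairwise more than $4W$ apart. A short route that is not spread is \emph{crowded}.

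Routes of order $T$ are long enough to close cycles of $\Theta$. The next lemma shows that Step 3 makes this unlikely, whatever $w$ is.

\begin{lemma}\label{lem:crowd}
For every hyperpromenade $w$, $\Pr_w(\text{the route is crowded})\le1/(20T^2)$.
\end{lemma}

\begin{IEEEproof}
In a short route, $a_i$ and the anchors of generations $i,\dots,i+h-1$ are the ends of different short routes of order at most $h$ from $a_i$. By Lemma~\ref{lem:tree}, a crowded route must therefore have an anchor of some generation $j>h$ within $4W$ of an anchor of generation at most $j-h$.

Fix $j$ and condition on the route up to $a_{j-h+1}$. This determines the anchors of generation at most $j-h$. There are at most $TQ$ of them, so at most $9WTQ$ positions $y$ lie within $4W$ of one. If the route is short and such a $y$ is an anchor of generation $j$, then $(a_{j-h+1},\dots,b_j,y)$ is a short route of order $h$ from $a_{j-h+1}$ to $y$. By Lemma~\ref{lem:tree} there is at most one such route. Following it prescribes $h-1$ outcomes of Step 3, each of probability at most $1/2$. Summing over $y$ and $j$ gives at most $18QT^52^{-h}\le1/(20T^2)$.
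\end{IEEEproof}

{\bf Prices.} A \emph{price rule} of range $W$ is a sequence $\phi_a=f(c_{a-W},\dots,c_{a+W-1})$, $a\in\mathbb Z$, where $f$ is a measurable real function. Prices are used only in the analysis. For $\theta>0$ define
\begin{equation}\label{eq:rho}
\rho_q(\theta,\phi)=\Biggl(\sum_{0<|b|\le W}\E e^{-\theta(c(0,b)-\phi_0-\phi_b)}\Biggr)\Bigl(\E e^{-2\theta\phi_0/(q-2)}\Bigr)^{q-2}.
\end{equation}

\begin{theorem}\label{thm:price}
Assume \eqref{eq:A}, and let $q\ge3$ and $\theta,\beta>0$. Suppose that for each $W\ge2$ there is a price rule $\phi^W$ of range $W$, and that
\[
\sup_W\E e^{\beta|\phi^W_0|}<\infty,\qquad\limsup_{W\to\infty}\rho_q(\theta,\phi^W)<1 .
\]
Then the channel is $q$-decodable.
\end{theorem}

\begin{IEEEproof}
Fix $\rho<1$ above the limit superior. Let $n$ be large, take $W$ from \eqref{eq:par}, and write $\phi=\phi^W$. For a route of order $T$ put $d_j=|X(b_j)|$ and define its \emph{priced cost}
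\begin{equation}\label{eq:G}
G=\sum_{j=1}^T\Biggl(c(a_j,b_j)-\phi_{a_j}-\phi_{b_j}+\frac2{d_j-2}\sum_{i\in X(b_j)\setminus\{b_j,a_{j+1}\}}\phi_i\Biggr).
\end{equation}
Under $\Pr_w$, given $X(b_j)$, the pair $(b_j,a_{j+1})$ is a uniform pair of distinct members of that set. So the last term in \eqref{eq:G} has mean $2\E_w\phi_{b_j}=\E_w(\phi_{a_j}+\phi_{b_j})$. The prices thus cancel on average, and by \eqref{eq:stat} $\E_wG$ is a positive multiple of $c[w]$. We exhibit two likely noise events on which $\E_wG>0$ for all $w$.

The first event is that $D_a\le T$ and $|\phi_a|\le T$ for $1\le a\le n$. By \eqref{eq:Dtail} and the hypothesis, it fails with probability $O(ne^{-\min(\alpha,\beta)T})$. When it holds, the $j$th summand of \eqref{eq:G} is at least $\eta|a_j-b_j|-5T$. Hence every route has $G\ge-5T^2$, and every route that is not short has $G\ge\eta T^3-5T^2\ge1$.

The second event concerns the random variable
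\[
\Xi=\sum_{\text{spread routes of order }T}e^{-\theta G}\prod_{j=1}^T\frac1{d_j-1},
\]
which does not involve $w$. Fix a spread route. Attach the term $c(a_j,b_j)-\phi_{a_j}-\phi_{b_j}$ to the anchor $a_j$, and each term $2\phi_i/(d_j-2)$ to the anchor $i$. No anchor receives two terms, and each term depends only on edges within distance $2W$ of its anchor. The terms are therefore independent. By Jensen's inequality, $(\E e^{-2\theta\phi_0/(d-2)})^{d-2}$ is nonincreasing in $d$. Consequently
\[
\E e^{-\theta G}\le\prod_{j=1}^T\Bigl[\E e^{-\theta(c(a_j,b_j)-\phi_{a_j}-\phi_{b_j})}\bigl(\E e^{-2\theta\phi_0/(q-2)}\bigr)^{q-2}\Bigr].
\]
Multiply the right side by $\prod_j(d_j-1)^{-1}$ and sum it over all short routes, starting from the last step. The sum over $a_{j+1}$ cancels the factor $1/(d_j-1)$, and the sum over $b_j$ contributes at most $\rho$. Thus $\E\Xi\le n\rho^T$. The second event is that $\Xi\le e^{-\theta}/(20T^2)$. By Markov's inequality it fails with probability at most $20e^\theta T^2n\rho^T$.

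Suppose both events hold, and let $w$ be any hyperpromenade. Each route has $\Pr_w$-probability at most $\prod_j(d_j-1)^{-1}$. Hence
\[
{\Pr}_w(\text{the route is spread and }G<1)\le e^\theta\Xi\le1/(20T^2).
\]
With Lemma~\ref{lem:crowd} and the first event, this gives $\Pr_w(G<1)\le1/(10T^2)$. Therefore
\[
\E_wG\ge1-\frac{1+5T^2}{10T^2}>0,
\]
and decoding succeeds by Theorem~\ref{thm:fel}. Since $\ln n=o(T)$, both failure probabilities are $e^{-\Omega(T)}$. This implies \eqref{eq:wep} for large $n$.
\end{IEEEproof}

Our first choice of prices gives an explicit condition for each $q$.

\begin{theorem}\label{thm:norm}
Assume \eqref{eq:A}, let $q\ge3$, and put $m=q-1$. The channel is $q$-decodable if, for some $s>0$,
\begin{equation}\label{eq:norm}
\E\Biggl[\Bigl(\sum_{b\in\mathbb Z\setminus\{0\}}e^{-ms\,c(0,b)}\Bigr)^{1/m}\Biggr]<1 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $\theta=ms$ and $Z_a=\sum_{0<|b-a|\le W}e^{-\theta c(a,b)}$. Define the prices by $e^{2\theta\phi_a}=Z_a^{-(m-1)/m}$. We have
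\[
e^{-\theta|c_0|}\le Z_0\le e^{\theta D_0}\sum_{b\in\mathbb Z}e^{-\theta\eta|b|},
\]
so $|\phi_0|$ has an exponential moment that is bounded uniformly in $W$.

Use $e^{\theta(\phi_0+\phi_b)}\le\frac12(e^{2\theta\phi_0}+e^{2\theta\phi_b})$, and shift the indices of the second term by $-b$. This bounds the first factor of \eqref{eq:rho} by $\E[Z_0e^{2\theta\phi_0}]=\E Z_0^{1/m}$. The second factor equals $(\E Z_0^{1/m})^{m-1}$. So for every $W$, $\rho_q$ is at most the $m$th power of the left side of \eqref{eq:norm}.
\end{IEEEproof}

The quantity in \eqref{eq:norm} is the mean $\ell_m$ norm of the sequence $(e^{-sc(0,b)})_{b\ne0}$, so the condition weakens as $q$ grows. Its simplest consequence needs no moment assumption.

\begin{corollary}\label{cor:B}
Every MBIOS channel with Bhattacharyya parameter $B<1/3$ is $q$-decodable for all $q\ge3$. This includes the AWGN channel with $1/\sigma^2>2\ln3$.
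\end{corollary}

\begin{IEEEproof}
With the unscaled LLR, $B=\E e^{-c_0/2}$. Replace each $c_i$ by $\min(c_i,L)$, with $L$ so large that this expectation becomes some $B'<1/3$. The new costs satisfy \eqref{eq:A}; their mean is positive by Jensen's inequality. Bounding the $\ell_m$ norm by the $\ell_1$ norm shows that the left side of \eqref{eq:norm} at $s=1/2$ is at most $2B'/(1-B')<1$.

The preceding proofs apply to any i.i.d.\ costs satisfying \eqref{eq:A}, and they bound the probability that some hyperpromenade has nonpositive cost. Restoring the original $c_i$ cannot lower the cost of a hyperpromenade. For the AWGN channel, $B=e^{-1/(2\sigma^2)}$.
\end{IEEEproof}

For the BSC we have a sharper estimate, proved in Appendix~\ref{app:bsc}.

\begin{corollary}\label{cor:bsc}
Let $q\ge3$, $m=q-1$, $r=p/(1-p)$ and $r<\xi<1$. Put $z=\xi^m$ and
\begin{align*}
A&=\frac1{(1-p)(1-z)(1-rz)},\qquad v=(1-r)^2\Bigl(p^2+\frac{r^2}{\xi-r^2}\Bigr),\\
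u&=(1-r)^2-(1-2p)^2+\frac{2r(1-r)}{\xi-r}-\frac{r^2(1-r^2)}{\xi-r^2},\\
\Psi&=A^{1/m}\Bigl(2^{1/m}\xi(1-2p)^2+(1+z)^{2/m}(u-v)+(2+2z)^{1/m}v\Bigr).
\end{align*}
If $\Psi<1$, every BSC with transition probability at most $p$ is $q$-decodable.
\end{corollary}

\section{The Threshold for Large Repetition Degrees}\label{sec:limit}

A \emph{fractional perfect matching} of $N\ge2$ consecutive positions is a family of weights $w_{ab}\ge0$ on their pairs for which every load equals $1$. Let $F_N$ be the least cost of such a matching of $\{1,\dots,N\}$, and define
\begin{equation}\label{eq:kappa}
\kappa=\inf_{N\ge2}\frac{\E F_N}N .
\end{equation}
This constant depends only on the law of the costs, and $-\frac12\E D_0\le\kappa\le\frac12\E c_0$. By LP duality,
\begin{equation}\label{eq:dual}
F_N=\max\Bigl\{\sum_{a=1}^N\lambda_a:\ \lambda_a+\lambda_b\le c(a,b)\text{ for all }a\ne b\Bigr\}.
\end{equation}

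We turn optimal solutions of \eqref{eq:dual} into a price rule. Let
\[
U_a=|c_{a-1}|+|c_a|+D_{a-1}+D_a+D_{a+1},\qquad\beta=\alpha/5 .
\]
By \eqref{eq:A}, \eqref{eq:Dtail} and H\"older's inequality, $\E e^{\beta U_0}$ is bounded in terms of $\mu,s_0,M$. The constants $C_0,\dots,C_3$ below depend only on these three numbers.

\begin{lemma}\label{lem:prices}
Assume \eqref{eq:A}. For every $W\ge2$ there is a price rule of range $W$ such that
\begin{enumerate}
\item[(i)] $\phi_a+\phi_b\le c(a,b)$ whenever $0<|a-b|\le W$;
\item[(ii)] $|\phi_a|\le U_a$;
\item[(iii)] $\E\phi_0\ge(\E F_W-C_0)/W\ge\kappa-C_0/W$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $J$ be a block of $W$ consecutive integers. For $a\in J$ put $\delta_a=\max_{b\in J}(-c(a,b))$, so that $0\le\delta_a\le D_a$. We claim that the program \eqref{eq:dual} on $J$ has an optimum with $\lambda_a\ge-\delta_a$ for all $a$.

Choose an optimum that minimizes the penalty $\sum_a(-\delta_a-\lambda_a)_+$, and suppose $\lambda_a<-\delta_a$. By optimality, some constraint $(a,b)$ is tight. Suppose a second one, $(a,b')$, is also tight. The number $c(a,b)+c(a,b')-c(b,b')$ is zero if $a$ lies between $b$ and $b'$. Otherwise it is twice the cost from $a$ to the nearer of them. In both cases it is at least $-2\delta_a$, so
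\[
\lambda_b+\lambda_{b'}=c(a,b)+c(a,b')-2\lambda_a>c(b,b'),
\]
which is infeasible. Thus $b$ is unique, and $\lambda_b=c(a,b)-\lambda_a>0$. Moving a small amount from $\lambda_b$ to $\lambda_a$ preserves feasibility and optimality and lowers the penalty. This contradiction proves the claim.

Among the optima with $\lambda_a\ge-\delta_a$ for all $a$, let $\lambda^J$ be the one of least Euclidean norm. It is a measurable function of the costs in $J$. The constraint between $a$ and a neighbor in $J$ gives $\lambda^J_a\le U_a$. Define
\begin{equation}\label{eq:trim}
\tilde\lambda^J_a=\min\Bigl(\lambda^J_a,\ \min_{b\notin J,\ |b-a|\le W}\tfrac12c(a,b)\Bigr),\qquad\phi_a=\frac1W\sum_{J\ni a}\tilde\lambda_a^J .
\end{equation}
This is a price rule of range $W$. Since $-D_a\le\tilde\lambda^J_a\le U_a$, it satisfies (ii). For each of the $W$ partitions of $\mathbb Z$ into blocks, the numbers $\tilde\lambda^J_a$ satisfy (i), both within a block and across blocks. The rule $\phi$ is the average over these partitions, so it satisfies (i) too.

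Finally, if $a$ is at distance $j$ from the complement of $J$, then \eqref{eq:D} gives $\lambda^J_a-\tilde\lambda^J_a\le(2U_a-\eta j/2)_+$. By shift invariance,
\[
W\,\E\phi_0=\E\sum_{a\in J}\tilde\lambda^J_a\ge\E F_W-2\sum_{j\ge1}\E(2U_0-\eta j/2)_+ .
\]
The series is bounded because $U_0$ has an exponential moment. This proves (iii).
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider an MBIOS channel that satisfies \eqref{eq:A}.
\begin{enumerate}
\item[(a)] If $\kappa<0$, then $\WEP\ge1-e^{-\Omega(n)}$ under RALP decoding, uniformly over all repetition degrees and all interleavers.
\item[(b)] If $\kappa>0$, the channel is $q$-decodable for every integer $q\ge2+C_3/\kappa^2$. That is, \eqref{eq:wep} holds for large $n$ when the interleaver is $\pi_H$ and the degrees are bounded and at least $q$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Fix $N$ with $\E F_N<0$. Cut $\{1,\dots,n\}$ into $\lfloor n/N\rfloor$ blocks, all of size $N$ except the last, whose size is in $[N,2N)$. Take an optimal fractional perfect matching of each block. All loads equal $1$, so the union is a hyperpromenade for \emph{every} choice of the sets $X_t$. Its cost is a sum of independent variables with exponential moments, all but one distributed as $F_N$. By Chernoff's bound it is negative with probability $1-e^{-\Omega(n)}$. Now apply Theorem~\ref{thm:fel}.

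(b) Use the prices of Lemma~\ref{lem:prices}, with $W$ so large that $\E\phi_0\ge\kappa/2$. For $0<|b|\le W$, the quantity $c(0,b)-\phi_0-\phi_b$ is nonnegative by (i). By (ii) and \eqref{eq:D} it is also at least $\eta|b|-2U_0-U_b$. So for every $\theta\ge1$ the first factor of \eqref{eq:rho} is at most
\[
2\sum_{\ell\ge1}\Bigl(2\Pr(U_0>\eta\ell/4)+e^{-\eta\ell/4}\Bigr)\le C_1 .
\]
For $0<s\le\beta/2$, the inequality $e^{-x}\le1-x+\frac12x^2e^{|x|}$ and (ii) give
\[
\E e^{-s\phi_0}\le\exp(-s\kappa/2+C_2s^2).
\]
Since $\kappa$ is bounded above in terms of $s_0$ and $M$, we may enlarge $C_2$ so that $s=\kappa/(4C_2)$ is at most $\beta/2$. Take $\theta=s(q-2)/2$. For a sufficiently large $C_3$, the condition $q-2\ge C_3/\kappa^2$ ensures that $\theta\ge1$ and that
\[
\rho_q(\theta,\phi)\le C_1\exp\Bigl(-\frac{(q-2)\kappa^2}{16C_2}\Bigr)\le\frac12 .
\]
The moment hypothesis of Theorem~\ref{thm:price} holds by (ii), and that theorem completes the proof.
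\end{IEEEproof}

On the two standard channels, $\kappa$ changes sign at a single noise level.

\begin{theorem}\label{thm:bsc}
There are absolute constants $p_\infty\in[0.205,0.243]$ and $C>0$ such that the following hold on the BSC. If $p_\infty<p<1/2$, every RA code has $\WEP\ge1-e^{-\Omega(n)}$ under RALP decoding. If $q\ge3$ and $p\le p_\infty-C/\sqrt q$, the channel is $q$-decodable.
\end{theorem}

\begin{IEEEproof}
Let $p_\infty=\sup\{p<1/2:\kappa(p)\ge0\}$. The first claim is Theorem~\ref{thm:main}(a).

\emph{Upper bound on $p_\infty$.} Let $N$ be even, and let $y_0,\dots,y_N$ be nonnegative integers with $y_0=y_N=0$ and steps $\pm1$. Read position $a$ as an opening bracket if $y_a>y_{a-1}$ and as a closing bracket otherwise. Pairing the brackets gives a perfect matching of cost $\sum_ic_iy_i$. Take $y_i=1$ for odd $i$. For even $0<i<N$, take $y_i=2$ if $c_i<0$ and $y_i=0$ otherwise. Letting $N\to\infty$ gives, on any channel satisfying \eqref{eq:A},
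\begin{equation}\label{eq:up}
\kappa\le\tfrac12\E c_0-\E(-c_0)_+ .
\end{equation}
On the BSC we may also raise $y_i$ to $3$ at each odd $1<i<N-1$ with $c_{i-1}=c_i=c_{i+1}=-1$. Hence $\kappa(p)\le\frac12-2p-p^3$, which is negative for $p\ge0.243$.

\emph{Lower bound on $p_\infty$.} Let $S_0=0$, $S_{a+1}-S_a=c_a$ for $a\in\mathbb Z$, and $H_a=\max_{j\le a}S_j$. Put
\[
\lambda_a=\min\bigl(H_{a+1}-S_a-\tfrac12,\ S_a-H_a+\tfrac12\bigr).
\]
For $a<b$ we have $\lambda_a+\lambda_b\le H_{a+1}-H_b+S_b-S_a\le c(a,b)$. So $\kappa\ge\E\lambda_0$ by \eqref{eq:dual}. The gap $\Delta=H_0-S_0$ is independent of $c_0$, and $\Pr(\Delta\ge j)=r^j$ with $r=p/(1-p)$. Moreover $\lambda_0=\frac12-\Delta-\mathbf 1\{\Delta=0,\,c_0=-1\}$. Therefore
\[
\kappa(p)\ge\frac12-\frac p{1-2p}-\frac{p(1-2p)}{1-p},
\]
which is positive at $p=0.205$.

\emph{Rate of convergence.} As a function of the cost vector, $F_N$ is concave and positively homogeneous. A fractional perfect matching has total weight $N/2$, so adding $\epsilon\ge0$ to every cost gives
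\begin{equation}\label{eq:shift}
F_N(c+\epsilon)\ge F_N(c)+\epsilon N/2 .
\end{equation}
Let $p<p'$ and $\epsilon=(p'-p)/(1-p)$. Costs $c'$ for $p'$ arise from costs $c$ for $p$ by changing each $+1$ to $-1$ independently with probability $\epsilon$. Then $\E[c'\mid c]=(1-\epsilon)c-\epsilon$. Jensen's inequality and \eqref{eq:shift} yield $\kappa(p')\le(1-\epsilon)\kappa(p)-\epsilon/2$.

For $p<p_\infty$, let $p'$ approach $p_\infty$ through values with $\kappa(p')\ge0$. We obtain $\kappa(p)\ge(p_\infty-p)/2$. Condition \eqref{eq:A} holds with the same constants for all $p\le1/4$, so Theorem~\ref{thm:main}(b) gives the second claim.
\end{IEEEproof}

\begin{theorem}\label{thm:awgn}
There are absolute constants $\sigma_\infty\in[0.67,2.3]$ and $C>0$ such that the following hold on the AWGN channel. If $\sigma>\sigma_\infty$, every RA code has $\WEP\ge1-e^{-\Omega(n)}$ under RALP decoding. If $q\ge3$ and $\sigma\le\sigma_\infty-C/\sqrt q$, the channel is $q$-decodable.
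\end{theorem}

\begin{IEEEproof}
Let $\sigma_\infty=\sup\{\sigma:\kappa(\sigma)\ge0\}$. The quantity $\E(-c_0)_+$ increases with $\sigma$ and exceeds $0.502$ at $\sigma=2.3$, so \eqref{eq:up} gives $\sigma_\infty\le2.3$. Corollary~\ref{cor:B} and Theorem~\ref{thm:main}(a) give $\sigma_\infty\ge(2\ln3)^{-1/2}>0.67$.

For $\sigma<\sigma'$ we can couple the costs by $c=(\sigma/\sigma')c'+1-\sigma/\sigma'$. By \eqref{eq:shift}, $\kappa(\sigma)\ge(1-\sigma/\sigma_\infty)/2$ for $\sigma<\sigma_\infty$. Condition \eqref{eq:A} holds uniformly for $\sigma\le2.3$, and both claims follow from Theorem~\ref{thm:main}.
\end{IEEEproof}

\section{Discussion and Numerical Results}\label{sec:disc}

Table~\ref{tab} compares Corollary~\ref{cor:bsc} with \cite[Table I]{GB}. Each row with finite $q$ can be checked by substituting $p$ and $\xi$ into the formula for $\Psi$. On the AWGN channel, the condition of \cite{GB} requires $1/\sigma^2>4\ln q+2\ln(2q-1)$, which is about $9.44$ at $q=4$. By Corollary~\ref{cor:B}, $1/\sigma^2\ge2.2$ suffices for every $q\ge3$.

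\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$q$ & Threshold in \cite{GB} & Achievable $p$ & $\xi$ & $\Psi$ (rounded)\\ \hline
$3$ & not covered & $0.054$ & $0.32$ & $0.988$\\
$4$ & $2\cdot10^{-5}$ & $0.072$ & $0.43$ & $0.990$\\
$5$ & not covered & $0.084$ & $0.50$ & $0.994$\\
$6$ & $1.6\cdot10^{-6}$ & $0.092$ & $0.55$ & $0.993$\\
$8$ & $2.7\cdot10^{-7}$ & $0.103$ & $0.62$ & $0.994$\\
$\to\infty$ & $\to0$ & $\to p_\infty$ (optimal) & & \\ \hline
\end{tabular}
\caption{Achievable BSC noise levels, from Corollary~\ref{cor:bsc} and Theorem~\ref{thm:bsc}.}
\label{tab}
\end{table}

For irregular codes, our noise conditions depend only on the smallest degree. The largest degree affects only $n_0$. By contrast, the bound of \cite{GB} deteriorates with the largest degree.

The constant $\kappa$ can be approximated by finite matching problems. If the restriction $|b-a|\le W$ is dropped from \eqref{eq:trim}, then (i) holds for all pairs and the proof of (iii) is unchanged. By \eqref{eq:dual}, it follows that $0\le\E F_N/N-\kappa\le C_0/N$.

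Theorem~\ref{thm:awgn} also separates LP decoding from ML decoding. Reliable RALP decoding of RA($q$) codes needs $E_b/N_0=q/(2\sigma^2)\ge q/(2\sigma_\infty^2)$, and this is tight to first order as $q\to\infty$. Under ML decoding the requirement tends to $\ln2$ \cite{JM}.

Our results are asymptotic. The length $n_0$ given by the proofs is very large, so the bounds of \cite{GB} remain relevant at moderate lengths. We have not determined the exact threshold for any fixed $q$, and we do not claim that the rate $q^{-1/2}$ is sharp. The error bound does not cover codes with information bits of degree two, and Theorem~\ref{thm:main} says nothing when $\kappa=0$.

\section{Summary}\label{sec:sum}

For MBIOS channels satisfying \eqref{eq:A} and with $\kappa\ne0$, the sign of $\kappa$ decides whether any sequence of RA codes is reliable under RALP decoding. On the BSC and the AWGN channel, RA($q$) codes with a deterministic interleaver come within $O(q^{-1/2})$ of the resulting noise limit, with superpolynomially small error probability. The same pricing argument gives explicit noise levels for regular and irregular codes whose degrees are bounded and at least three.

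\appendices

\section{Proof of Theorem \ref{thm:int}}\label{app:int}

The proof is an exchange argument in the manner of Erd\H{o}s and Sachs \cite{ES}, as is the construction in \cite{GB}. Here spokes are inserted one at a time, and distances are measured in the current graph.

\begin{IEEEproof}
Put $L=gW$. Begin with the line and $k$ isolated hubs. We maintain three properties: each position has at most one spoke, hub $t$ has at most $q_t$ spokes, and all cycles are longer than $L$. While there are fewer than $n$ spokes, choose a hub $t$ with fewer than $q_t$ spokes and a position $v$ with none.

A path of length at most $L$ leaves a hub at most $g$ times, with at most $Q$ choices each time. Each stretch along the line has at most $2L+1$ possible displacements. So the number of positions within distance $L$ of a given vertex is at most
\[
\sum_{j=0}^gQ^j(2L+1)^{j+1}<(3LQ)^{g+1}\le n/2 .
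\]
Hence some position $v'$ is farther than $L$ from both $t$ and $v$. If $v'$ has no spoke, add the spoke $tv'$. This creates no cycle of length at most $L$.

Otherwise $v'$ is joined to a hub $t'$, and $t'\ne t$ because $W\le L$. Delete $t'v'$ and add $tv'$ and $t'v$. A new cycle is of one of three kinds.
\begin{enumerate}
\item It uses $tv'$ but not $t'v$. The rest is an old path from $v'$ to $t$, which is longer than $L$.
\item It uses $t'v$ but not $tv'$. The rest is an old path from $t'$ to $v$. This path is longer than $L-W$, because $v'$ was farther than $L$ from $v$.
\item It uses both. Removing them leaves two old paths, and the one that starts at $v'$ ends at $v$ or at $t'$. In the first case it is longer than $L$. In the second it formed a cycle with the deleted spoke, so it is longer than $L-W$.
\end{enumerate}
In each case the cycle, including its new spokes, is longer than $L$. The three properties are preserved and the number of spokes grows by one. After $n$ rounds, the neighbors of the hubs form the required partition.
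\end{IEEEproof}

\emph{Complexity.} Each round needs two shortest-path computations in a graph with $O(n)$ edges. The total time is $O(n^2\log n)$.

\section{Proof of Corollary \ref{cor:bsc}}\label{app:bsc}

\begin{IEEEproof}
Take $e^{-s}=\xi$. The left side of \eqref{eq:norm} is $\E(R+R')^{1/m}$, where $R=\sum_{\ell\ge1}z^{S_\ell}$, the walk $S$ starts at $0$ and steps down with probability $p$, and $R'$ is an independent copy of $R$. This expectation is nondecreasing in $p$, so it suffices to bound it by $\Psi$.

Let $Y=\min_{\ell\ge1}S_\ell$. The gambler's ruin formulas give
\begin{equation}\label{eq:Y}
\Pr(Y=1)=1-2p,\qquad\Pr(Y=0)=p(1-r),\qquad\Pr(Y\le-d)=r^d\quad(d\ge1).
\end{equation}
They also show that a walk started at $i\ge1$ and killed at $0$ visits $i$ on average $\nu_i=(1-r^i)/(1-2p)$ times. Note that $\sum_{i\ge0}\nu_{i+1}z^i=A$.

Condition on $Y=j$, and split the walk at the first time $\ell\ge1$ with $S_\ell=j$. From that time on, it is a walk conditioned to avoid $j-1$. For $j\le0$, the earlier part is a walk conditioned to reach $j$ from above. For $j=1$, the earlier part contributes nothing to $R$.

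Both conditionings are Doob transforms of a killed walk. They preserve the probability of each closed path, and hence the probability of returning to a given level. So level $j+i$ is visited on average at most $\nu_{i+1}$ times in the later part, and at most $\nu_i$ times in the earlier part. Thus
\[
\E[R\mid Y=1]\le Az,\qquad\E[R\mid Y=j]\le A(1+z)z^j\quad(j\le0).
\]
Let $Y'$ be the minimum that belongs to $R'$, and let $Y_*=\min(Y,Y')$. Then
\[
\E[R+R'\mid Y,Y']\le Az^{Y_*}\cdot
\begin{cases}
2,&Y=Y'=1,\\
(1+z)^2,&Y\ne Y',\\
2+2z,&Y=Y'\le0 .
\end{cases}
\]
Summing geometric series with \eqref{eq:Y} gives $\E[\xi^{Y_*};\,Y_*\le0]=u$ and $\E[\xi^{Y_*};\,Y=Y'\le0]=v$. Jensen's inequality, applied conditionally on $(Y,Y')$, now gives $\E(R+R')^{1/m}\le\Psi$. Theorem~\ref{thm:norm} completes the proof.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{DJM} D. Divsalar, H. Jin and R. J. McEliece, ``Coding theorems for `turbo-like' codes,'' in \emph{Proc. 36th Allerton Conf.}, 1998.

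\bibitem{JM} H. Jin and R. J. McEliece, ``RA codes achieve AWGN channel capacity,'' in \emph{Proc. AAECC-13}, 1999.

\bibitem{FK} J. Feldman and D. R. Karger, ``Decoding turbo-like codes via linear programming,'' in \emph{Proc. 43rd IEEE FOCS}, 2002.

\bibitem{Fel} J. Feldman, \emph{Decoding Error-Correcting Codes via Linear Programming}, Ph.D. thesis, MIT, 2003.

\bibitem{HE} N. Halabi and G. Even, ``Improved bounds on the word error probability of RA(2) codes with linear-programming-based decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.

\bibitem{GB} I. Goldenberg and D. Burshtein, ``Error bounds for repeat-accumulate codes decoded via linear programming,'' arXiv:0904.1692, 2009.

\bibitem{EH} G. Even and N. Halabi, ``Local-optimality guarantees for optimal decoding based on paths,'' arXiv:1203.1854, 2012.

\bibitem{FKW} J. Feldman, D. R. Karger and M. J. Wainwright, ``Linear programming-based decoding of turbo-like codes and its relation to iterative approaches,'' in \emph{Proc. 40th Allerton Conf.}, 2002.

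\bibitem{FMSSW} J. Feldman, T. Malkin, R. A. Servedio, C. Stein and M. J. Wainwright, ``LP decoding corrects a constant fraction of errors,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, pp. 82--89, 2007.

\bibitem{KV} R. Koetter and P. O. Vontobel, ``On the block error probability of LP decoding of LDPC codes,'' arXiv:cs/0602086, 2006.

\bibitem{ADS} S. Arora, C. Daskalakis and D. Steurer, ``Message passing algorithms and improved LP decoding,'' in \emph{Proc. 41st ACM STOC}, 2009.

\bibitem{VK} P. O. Vontobel and R. Koetter, ``Bounds on the threshold of linear programming decoding,'' arXiv:cs/0602087, 2006.

\bibitem{ES} P. Erd\H{o}s and H. Sachs, ``Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl,'' \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, vol. 12, 1963.

\end{thebibliography}

\end{document}
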